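# Sharp Limits to Approximate Sequential Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Constantinou showed that, for discrete variables, extended stability and sequential irrelevance under a control strategy imply simple stability, with no positivity condition. We determine how far this survives when irrelevance holds only approximately, on average under the strategy. Suppose that there are $k\ge2$ actions, that the unobserved state has $m\ge2$ values and is Markov given the observed history, and that the observable inverse-probability weights are at most $C$. If knowing the state improves mean-square prediction after stage $i$ by at most $\varepsilon_i$, then the total variation bias of $G$-computation is at most $\sum_i\sqrt{CD_i\varepsilon_i}$, where
$$D_i=\min\{k^i-1,\ (m-1)+(m-1)^2+\dots+(m-1)^i\}.$$
We construct problems, with randomized strategies, that attain all these constants simultaneously as the $\varepsilon_i$ tend to $0$. The constant is thus linear in the number of stages for two hidden states, and exponential for three or more. Under the same conditions we find, up to absolute constants, the least conditional mutual information that can produce a bias $b\le1/64$. Without the Markov condition the exact constant is $\min(m,k)^i-1$.

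## 1 Introduction

A doctor who adjusts a treatment over a series of visits will often respond to things that never reach the patient's record, such as how willing the patient seems to persevere. An analyst who later uses these records to evaluate a treatment strategy, by the $G$-computation of Robins (1986), needs a reason to disregard such variables. One possible reason is that, although they guided the doctor, they tell us nothing further about how the recorded variables develop. This is *sequential irrelevance*.

Dawid and Didelez (2010) justified this reasoning under a positivity condition involving the unobserved variables. Dawid and Constantinou (2014) showed that it can fail without positivity for continuous variables. For discrete variables, they proved that positivity can be dropped and that irrelevance is needed only in the interventional regime. The doctor may then use the unobserved variables in any way at all.

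Exact irrelevance will seldom be credible, so we should like to improve their theorem to one in which near irrelevance gives small bias. Their hypothesis holds almost surely under the strategy, and its natural relaxation is a bound on an average under the strategy. Their proof, which compares null events, does not say how small that average must be. Here we answer this question, assuming that the observable inverse-probability weights are bounded. When the unobserved state is Markov given the observed history, the answer turns on how many values it can take. With two, a departure from irrelevance that is polynomially small in the number of stages is harmless. With three, and a randomized strategy, an exponentially small departure can make $G$-computation almost completely wrong.

Most sensitivity analysis proceeds differently. Namkoong et al. (2020), Kausik et al. (2022) and Tan (2023) study sequential problems in which the confounding of each action is limited by assumption. For a single stage, Assaad et al. (2021) and Chernozhukov et al. (2021) bound the bias by the product of a treatment term and an outcome term. We borrow that device, but have no assumption with which to control the treatment term. For one stage its largest value is known: this is the bound of Cramér (1946) on mean square contingency, which has a counterpart for maximal leakage (Issa et al., 2020). Our contribution is the exact sequential constant, the problems that attain it, and the corresponding result for information. That an exact implication between conditional independence properties can lack an approximate version with universal constants is known in general (Kenig and Suciu, 2022).

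In § 2 we set out the problem and give a first counter-example. The upper bound is proved in § 3, and § 4 shows that it cannot be improved, with or without the Markov condition. In § 5 we measure departure from irrelevance by conditional mutual information; one argument needed there is deferred to the Appendix. Section 6 concludes.

## 2 The sequential problem

### 2.1 Notation and conditions

Variables arise in the order
$$(L_1,U_1,A_1,\dots,L_n,U_n,A_n,L_{n+1}\equiv Y).$$
The observable variables $L_i$ take values in arbitrary countable sets. The unobserved variable $U_i$ takes values in $\{0,\dots,m_i-1\}$, and the action $A_i$ in $\{0,\dots,k_i-1\}$, where $2\le m_i,k_i<\infty$. We treat $U_0$ and $U_{n+1}$ as constants, and write $\overline U_i=(U_1,\dots,U_i)$, *etc.* The *observed history* is $H_i=(\overline L_i,\overline A_i)$, with $H_0$ empty and $H_{n+1}=(H_n,Y)$.

There is an observational regime $o$ and an interventional regime $s$, with probabilities $p(\cdot\,;o)$, $p(\cdot\,;s)$ and expectations $\mathbb E_o$, $\mathbb E_s$. Total variation distance and Kullback–Leibler divergence (in nats) are denoted by TV and KL. The first two conditions below are those of Dawid and Constantinou.

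**Condition 2.1 (Extended stability).** For $i=0,\dots,n$, a single kernel $K_i$ gives the distribution of $(L_{i+1},U_{i+1})$ given $(\overline U_i,H_i)$ in both regimes.

**Condition 2.2 (Control strategy).** Under $s$, the distribution of $A_i$ given $(\overline U_i,H_{i-1},L_i)$ is a known kernel $s_i(\cdot\mid H_{i-1},L_i)$.

**Condition 2.3 (Markov hidden state).** $K_i$ depends on $\overline U_i$ only through $U_i$.

We then write $K_i(l,u'\mid u,h)$ for the kernel, and $K_i(l\mid u,h)$ for its margin. It may depend on the whole observed history, and the observational actions may depend on everything that precedes them. Condition 2.3 can always be arranged by replacing $U_i$ with $\overline U_i$, at the cost of increasing $m_i$. We return to this in § 4.3.

### 2.2 Bias of $G$-computation

$G$-computation evaluates the strategy as if the observed history had distribution $q$, where $q(\emptyset)=1$ and
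$$q(h_{i-1},l,a)=q(h_{i-1})\,p(l\mid h_{i-1};o)\,s_i(a\mid h_{i-1},l),\qquad q(h_n,y)=q(h_n)\,p(y\mid h_n;o).$$

**Condition 2.4 (Bounded weights).** For a given $C\ge1$, we have $q(h_i)\le C\,p(h_i;o)$ for all $i\le n$ and all $h_i$.

The ratio $q(h_i)/p(h_i;o)$ is the usual inverse-probability weight, and involves no unobserved variable. By induction, Condition 2.4 also ensures that every conditional probability needed for $q$ is defined. We call a problem *admissible* if it satisfies Conditions 2.1–2.4.

The *bias* $B$ is the total variation distance between $q$ and the distribution of $H_{n+1}$ under $s$. It bounds the error in the computed expectation of any loss with values in $[0,1]$. Some function of $Y$ attains this bound if we enlarge $Y$ to $(H_n,Y)$, which alters none of the quantities we study.

### 2.3 Approximate irrelevance

Sequential irrelevance under $s$ requires $L_{i+1}\perp\!\!\!\perp\overline U_i\mid(H_i;s)$ for $i=1,\dots,n$. We measure its failure in two ways.

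**Definition 2.1.** Let
$$\varepsilon_i=\sup_f\ \mathbb E_s\Big[\big\{\mathbb E_s(f\mid\overline U_i,H_i)-\mathbb E_s(f\mid H_i)\big\}^2\Big],$$
where $f=f(H_i,L_{i+1})$ ranges over functions with values in $[0,1]$. Let $J_i$ be the conditional mutual information, under $s$, of $L_{i+1}$ and $\overline U_i$ given $H_i$, and put $J=\sum_{i=1}^nJ_i$.

Thus $\varepsilon_i$ is the largest reduction in mean squared prediction error obtainable from the unobserved variables. Each of $\varepsilon_i$ and $J_i$ vanishes exactly when irrelevance holds at stage $i$. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, gives
$$\varepsilon_i\le J_i/2.\tag{1}$$

In the continuous counter-example of Dawid and Constantinou, the doctor copies a uniform variable and the outcome records whether the copy is exact. Three hidden states are enough to do this one binary digit at a time. The mechanism is a "combination lock" of a kind familiar in reinforcement learning (see, *e.g.*, Misra et al., 2020).

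**Counter-example 2.1.** Take $m_i=3$, $k_i=2$, and $L_1,\dots,L_n$ constant. Let $U_1$ be uniform on $\{1,2\}$. Say that stage $i$ *succeeds* if $U_i\ne0$ and $A_i\equiv U_i\pmod 2$. After a success $U_{i+1}$ is uniform on $\{1,2\}$, and otherwise it is $0$. Let $Y$ indicate success at stage $n$. The doctor takes $A_i=U_i\bmod2$, while the strategy tosses fair coins.

The actions have the same distribution in both regimes, so we can take $C=1$. Now $q(Y=1)=1$, whereas $p(Y=1\mid H_n;s)=2^{-n}$. Hence $B=1-2^{-n}$. Yet irrelevance holds exactly under $o$, and under $s$ it fails only at the last stage, where
$$\varepsilon_n=2^{-n}(1-2^{-n}),\qquad J\le(1+n\log2)\,2^{-n}.\qquad\square$$

## 3 Bounding the bias

Define $D_0=0$ and
$$D_i=\min(k_i,m_i-1)\,D_{i-1}+\min(k_i,m_i)-1.\tag{2}$$
When $m_i=m$ and $k_i=k$ for all $i$, this gives $D_i=k^i-1$ if $k<m$, and $D_i=\sum_{j=1}^i(m-1)^j$ if $k\ge m$. In either case $D_i$ is the smaller of the two expressions. In particular, $D_i=i$ when $m=2$.

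### 3.1 Two distributions for the hidden state

Starting from the value $1$ at the empty history, define
$$\nu(u',(h,l,a))=\sum_u\nu(u,h)\,K_{i-1}(l,u'\mid u,h)$$
for $h$ a value of $H_{i-1}$. By induction, for any value $h$ of $H_i$ with $i\le n$,
$$p(U_i=u,h;s)=\nu(u,h)\prod_{j\le i}s_j(a_j\mid h_{j-1},l_j),\qquad p(U_i=u,h;o)\le\nu(u,h).\tag{3}$$

Suppose $p(h;o)>0$. Let $\omega_h$ be the distribution of $U_i$ given $h$ under $o$, and let $\pi_h$ be the distribution proportional to $\nu(\cdot,h)$. By (3), $\pi_h$ is the distribution of $U_i$ given $h$ under $s$ whenever $p(h;s)>0$. Also $\omega_h(u)>0$ implies $\pi_h(u)>0$, which is essentially Lemma 6.1 of Dawid and Constantinou. So
$$\rho(h):=\max_{u:\,\pi_h(u)>0}\frac{\omega_h(u)}{\pi_h(u)}$$
is finite, and satisfies $\rho(h)\ge1$ and $\omega_h\le\rho(h)\pi_h$. We need to know how fast it can grow.

**Lemma 3.1.** *Under Conditions 2.1–2.3, for $1\le i\le n$ and any value $h$ of $H_{i-1}$ with $p(h;o)>0$,*
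$$\mathbb E_o\{\rho(H_i)\mid H_{i-1}=h\}\le\min\{k_i\rho(h),\ (m_i-1)\rho(h)+1\}.\tag{4}$$
*Consequently $\mathbb E_o\{\rho(H_i)-1\}\le D_i$.*

*Proof.* Consider the probability distributions
$$\alpha(l,u')=\sum_u\omega_h(u)K_{i-1}(l,u'\mid u,h),\qquad\beta(l,u')=\sum_u\pi_h(u)K_{i-1}(l,u'\mid u,h),$$
with margins $\alpha(l)$ and $\beta(l)$. We have $\alpha\le\rho(h)\beta$. On $S_l=\{u':\beta(l,u')>0\}$ put $r(l,u')=\alpha(l,u')/\beta(l,u')$, so that $r\le\rho(h)$. Let $g(a\mid l,u')=p(a\mid h,l,U_i=u';o)$, taken to be any distribution if $\alpha(l,u')=0$.

For $h'=(h,l,a)$ of positive observational probability,
$$p(l,a\mid h;o)\,\omega_{h'}(u')=\alpha(l,u')\,g(a\mid l,u'),\qquad\pi_{h'}(u')=\beta(l,u')/\beta(l).$$
Therefore
$$\mathbb E_o\{\rho(H_i)\mid h\}=\sum_{l:\,\beta(l)>0}\beta(l)\sum_a\max_{u'\in S_l}r(l,u')\,g(a\mid l,u'),\tag{5}$$
where pairs $(l,a)$ of observational probability $0$ contribute nothing.

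Each maximum is at most $\rho(h)$, which gives the first bound in (4). For the second, replace the maximum by a sum, so that the inner sum in (5) is at most $\sum_{u'\in S_l}r(l,u')$. The smallest of these ratios is at most their weighted average $\alpha(l)/\beta(l)$. There are at most $m_i-1$ others, each at most $\rho(h)$. Multiplying by $\beta(l)$ and summing over $l$ gives the second bound.

Finally, $\rho(\emptyset)=1$. Use the first bound when $k_i<m_i$ and the second when $k_i\ge m_i$. On subtracting $1$ and taking expectations we obtain the recursion (2) as an inequality. $\square$

The second bound says that one hidden state must be spent in holding the probability that has been removed from the others. Only $m_i-1$ states are left to multiply the discrepancy. The averaging of likelihood ratios over states comes from the theory of hypothesis testing with finite memory (Hellman and Cover, 1970), where the need for one extra state also appears (Koplowitz, 1975).

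### 3.2 The bound

**Theorem 3.1.** *In every admissible problem,*
$$B\le\sum_{i=1}^n\sqrt{C\,D_i\,\varepsilon_i}.\tag{6}$$

*Proof.* For a value $h$ of $H_i$ that is possible in both regimes, let $d(h)$ be the total variation distance between the two conditional distributions of $L_{i+1}$ given $h$. Let $f(h,l)$ be the indicator of $p(l\mid h;o)>p(l\mid h;s)$. Put $\phi(u)=\sum_lf(h,l)K_i(l\mid u,h)$, and let $v(h)$ be the variance of $\phi$ under $\pi_h$. For other $h$, set $d$, $f$ and $v$ equal to $0$. By Definition 2.1,
$$\sum_hp(h;s)\,v(h)\le\varepsilon_i.$$

We have $d(h)=\sum_u\{\omega_h(u)-\pi_h(u)\}\phi(u)$. Centring $\phi$ and applying the Cauchy–Schwarz inequality,
$$d(h)^2\le\Big\{\sum_{u:\,\pi_h(u)>0}\frac{\omega_h(u)^2}{\pi_h(u)}-1\Big\}v(h)\le\{\rho(h)-1\}\,v(h).\tag{7}$$

Put $w(h)=\min\{q(h),p(h;s)\}$. By Condition 2.4, $w(h)\le\{C\,p(h;o)\,p(h;s)\}^{1/2}$. A second use of Cauchy–Schwarz, with (7) and Lemma 3.1, gives
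$$\sum_{h_i}w(h_i)\,d(h_i)\le\big[C\,\mathbb E_o\{\rho(H_i)-1\}\,\varepsilon_i\big]^{1/2}\le\sqrt{CD_i\varepsilon_i}.\tag{8}$$

The distributions $q$ and $p(\cdot\,;s)$ use the same kernels for the actions. Since $\min(xx',yy')\ge\min(x,y)\min(x',y')$ for non-negative numbers, it follows that
$$\sum_{h_{i+1}}w(h_{i+1})\ge\sum_{h_i}w(h_i)\{1-d(h_i)\}\qquad(i=0,\dots,n).$$
Here $w(\emptyset)=1$, and $d(\emptyset)=0$ by extended stability. As $B=1-\sum_{h_{n+1}}w(h_{n+1})$, summing (8) over $i$ proves (6). $\square$

When every $\varepsilon_i$ is $0$, inequality (7), which does not use Condition 2.4, gives $d\equiv0$. This is simple stability. In Counter-example 2.1 we have $D_n=2^n-1$, and (6) holds with equality.

**Corollary 3.1.** *In every admissible problem, $B^2\le\frac12\,CJ\sum_{i=1}^nD_i$.*

*Proof.* Apply (1) and Cauchy–Schwarz to (6). $\square$

*Remark 3.1.* Growth of the constants requires a randomized strategy. Only histories compatible with $s$ contribute to (8). If $s$ is non-randomized, restricting (5) to such histories leaves one action in the inner sum. The expectation of $\rho(H_i)$ over compatible histories is then at most $1$, and (6) holds with every $D_i$ replaced by $1$.

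## 4 Sharpness

### 4.1 A construction

By a *path* we mean a value $x$ of $\overline U_n$ whose non-zero entries, if any, are consecutive. The *code* of a prefix $z=(z_1,\dots,z_i)$ is the action sequence $(z_j\bmod k_j)_{j\le i}$. We call $z$ *active* if $z_i\ne0$. The construction has three ingredients:

1. A distribution $\mu$ on paths, giving the zero path probability $1-\eta$, where $0<\eta\le1/(4C)$. We write $\mu(z)$ for the probability of a prefix and consider only prefixes with $\mu(z)>0$. Distinct prefixes must have distinct codes.
2. A baseline $c\in\{0,\frac12\}$.
3. A number $\theta(z)\in[0,\frac12)$ for each active prefix $z$.

Let $L_1$ be constant, and give $U_1$ its distribution under $\mu$. Suppose that $\overline A_i$ is the code of $z$. We say there is a *match* at stage $i$ if $z$ is active and $U_i=z_i$. Nature then makes two independent draws:

- If $z$ is all zero, or $U_i=z_i$, then $U_{i+1}$ has the conditional distribution under $\mu$ of the next entry given $z$. Otherwise $U_{i+1}=0$.
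- $L_{i+1}$ is binary. It equals $1$ with probability $c+\theta(z)$ if there is a match, and with probability $c$ otherwise.

Action sequences that are not codes will never occur, and after them the kernel is arbitrary.

Under $o$, the doctor takes $A_i=U_i\bmod k_i$. Under $s$, a path is drawn independently of Nature and its code is played. Each non-zero path $x$ is drawn with probability $C\mu(x)$, and the zero path with probability $1-C\eta$.

**Lemma 4.1.** *This problem is admissible. Sequential irrelevance holds exactly under $o$, and every observed history possible under $s$ is possible under $o$. Moreover:*

*(i) Under $q$ the actions are distributed as under $s$. Given the actions, the $L_{i+1}$ are independent, and equal $1$ with probability $c+\theta(z)$ if $\overline A_i$ codes an active prefix $z$, and $c$ otherwise.*

*(ii) Under $s$, given all the actions, and given that $\overline A_i$ codes an active prefix $z$, the probability of a match at stage $i$ is at most $\mu(z)/(1-\eta)\le\eta/(1-\eta)$.*

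*(iii) With the sum taken over active prefixes of length $i$, put*
$$\Theta_i=\frac C{1-\eta}\sum_z\mu(z)^2\theta(z)^2.$$
*Then $\varepsilon_i\le\Theta_i$. If $c=\frac12$, then $J_i\le4\Theta_i$.*

*Proof.* Conditions 2.1–2.3 hold by construction. Under $o$, induction shows that $\overline U_n$ has distribution $\mu$ and that $\overline A_i$ is the code of $\overline U_i$. So $\overline U_i$ is a function of $H_i$, which gives irrelevance under $o$. There is a match at every active stage under $o$, which gives (i).

By (i), $q(h_i)/p(h_i;o)$ is the ratio of the probabilities of $\overline a_i$ in the two regimes, and this is at most $C$. Any value of $L_{i+1}$ that is possible without a match is also possible with one, so every observed history possible under $s$ is possible under $o$.

For (ii), let $z_j$ be the first non-zero entry of $z$. The earlier actions are all zero, so $U_j$ is drawn from $\mu$ given a zero prefix, whatever the value of $U_{j-1}$. If there is no match at some stage between $j$ and $i$, the hidden state is $0$ from the next stage up to stage $i$, and no later match occurs by then. The probability of a match at stage $i$ is therefore
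$$\prod_{t=j}^i\mu(z_t\mid z_1,\dots,z_{t-1})=\frac{\mu(z)}{\mu(z_1,\dots,z_{j-1})}\le\frac{\mu(z)}{1-\eta}.$$

For (iii), fix $f$ and $H_i$. A match changes $\mathbb E_s(f\mid\overline U_i,H_i)$ by at most $\theta(z)$ from its value without a match. A variance is at most the mean squared deviation from any constant. So $\varepsilon_i$ is at most the expectation under $s$ of $\theta(z)^2$ times the indicator of a match. The code of an active prefix $z$ has probability $C\mu(z)$ under $s$, so by (ii) this expectation is at most $\Theta_i$.

Similarly, $J_i$ is at most the expected divergence of the distribution of $L_{i+1}$ given $(U_i,H_i)$ from any fixed distribution. The divergence of Bernoulli$(\frac12+\theta)$ from Bernoulli$(\frac12)$ is at most their $\chi^2$-divergence, $4\theta^2$. Hence $J_i\le4\Theta_i$ when $c=\frac12$. $\square$

We shall mostly take $\mu$ to spread its mass $\eta$ uniformly over the set $\mathcal X$ of paths $(0,\dots,0,x_j,\dots,x_n)$, $1\le j\le n$, with
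$$1\le x_j\le\min(k_j,m_j)-1,\qquad1\le x_t\le\min(k_t,m_t-1)\quad(t>j).$$
The first non-zero action identifies $j$ and $x_j$, and each later entry is determined by its residue. So distinct prefixes have distinct codes. The number of active prefixes of length $i$ satisfies the recursion (2), and hence equals $D_i$.

### 4.2 The exact constants

**Theorem 4.1.** *Fix $n$, $(m_i)$, $(k_i)$, $C\ge1$ and $e_1,\dots,e_n\ge0$. Let $B^*(\delta)$ be the supremum of the bias over admissible problems with $\varepsilon_i\le\delta e_i$ for all $i$. Then*
$$\lim_{\delta\downarrow0}\frac{B^*(\delta)}{\sqrt\delta}=\sum_{i=1}^n\sqrt{C\,D_i\,e_i}.\tag{9}$$
*The limit is unchanged if we also require binary $L_i$, exact sequential irrelevance under $o$, and that every observed history possible under $s$ be possible under $o$.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, fix $\eta$, spread it uniformly over $\mathcal X$, and take $c=0$. For an active prefix $z$ of length $i$, put
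$$\theta(z)=\frac{\gamma_i}{\mu(z)},\qquad\gamma_i=\Big\{\frac{(1-\eta)\,\delta e_i}{CD_i}\Big\}^{1/2}.$$
With $\eta$ fixed, $\theta(z)=O(\sqrt\delta)$, so this choice is allowed for small $\delta$. By Lemma 4.1(iii),
$$\varepsilon_i\le CD_i\gamma_i^2/(1-\eta)=\delta e_i.$$

Let $F$ be the event that at least one of $L_2,\dots,L_{n+1}$ equals $1$. By Lemma 4.1(i),
$$q(L_{i+1}=1)=\sum_zC\mu(z)\theta(z)=CD_i\gamma_i,$$
and any two of these events occur together with probability $O(\delta)$. Hence $q(F)\ge\sum_iCD_i\gamma_i-O(\delta)$. By Lemma 4.1(ii),
$$p(F;s)\le\frac\eta{1-\eta}\sum_iCD_i\gamma_i.$$
Since $B\ge q(F)-p(F;s)$, we obtain
$$\liminf_{\delta\downarrow0}\frac{B^*(\delta)}{\sqrt\delta}\ge\frac{1-2\eta}{\sqrt{1-\eta}}\sum_i\sqrt{CD_ie_i}.$$
Now let $\eta\downarrow0$. The additional requirements hold by Lemma 4.1. $\square$

So no coefficient in (6) can be reduced, and no other way of combining the stages can improve on (6) to first order.

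*Remark 4.1.* Merely assuming extended positivity would not help. In our construction, replace the joint observational distribution of all the variables by its mixture with a small proportion of the interventional one. This gives extended positivity, preserves Conditions 2.1–2.3, and leaves every $\varepsilon_i$ and $J_i$ unchanged. The finite set of observed histories possible under $o$ is also unchanged, so the bias and the weights move by arbitrarily little. Irrelevance under $o$ need no longer be exact.

### 4.3 Dropping the Markov condition

**Theorem 4.2.** *Let $m_i=m$ and $k_i=k$ for all $i$, and omit Condition 2.3 from the definition of admissibility. Then Theorems 3.1 and 4.1 hold with $D_i$ replaced by $\min(m,k)^i-1$.*

*Proof.* Take $\overline U_i$ as the hidden state, so that Condition 2.3 holds. The first bound in (4) gives $\mathbb E_o\,\rho(H_i)\le k^i$.

Next let $\psi(h)\ge\rho(h)$ be the sum, instead of the maximum, of the ratios $\omega_h/\pi_h$. The new state determines its predecessor, so in the proof of Lemma 3.1 we now have $r(l,\overline u_i)=\omega_h(\overline u_{i-1})/\pi_h(\overline u_{i-1})$. The calculation leading to (5) gives
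$$\mathbb E_o\{\psi(H_i)\mid h\}=\sum_l\beta(l)\sum_{\overline u_i\in S_l}r(l,\overline u_i)\le m\,\psi(h).$$
Hence $\mathbb E_o\,\rho(H_i)\le m^i$ also. Using these two bounds in (8) proves the upper bound.

For the lower bound, let $\mu$ give mass $1-\eta$ to the zero sequence, and spread $\eta$ uniformly over the other sequences in $\{0,\dots,\min(m,k)-1\}^n$. Let Nature draw $\overline U_n$ from $\mu$, regardless of the actions. Call every non-zero prefix $z$ active, and declare a match when $\overline U_i=\overline A_i=z$. Keep the rest of the construction.

The probability in Lemma 4.1(ii) is now exactly $\mu(z)$, and the other parts of that lemma are proved as before. There are $\min(m,k)^i-1$ active prefixes of length $i$, and the proof of Theorem 4.1 applies with this number in place of $D_i$. $\square$

Thus binary unobserved variables do not by themselves give linear growth. It is the restriction to one bit of hidden memory that does so.

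## 5 The information needed for bias

We now restore Condition 2.3, and ask how small the total information $J$ can be in a problem with a given bias.

**Theorem 5.1.** *Let $m_i=m\ge2$ and $k_i=k\ge2$ for all $i$, and let $n\ge1$, $C\ge1$ and $0<b\le1/64$. Let $J^*(b)$ be the infimum of $J$ over admissible problems with $B\ge b$.*

*(i) If $m\ge3$, then*
$$\frac{b^2}{CD_n}\le J^*(b)\le\frac{12\,b^2}{CD_n}.$$

*(ii) If $m=2$, then, with $\Lambda=\min\{n,\log_2(1/b)\}$,*
$$\frac{b^2}{86\,Cn\Lambda}\le J^*(b)\le\frac{192\,b^2}{Cn\Lambda}.$$

*Proof.* In both constructions below we take $c=\frac12$ and $\eta=1/(4C)$. The strategy then plays a non-zero path with probability $\frac14$, the probability in Lemma 4.1(ii) is at most $\frac13$, and $4C\eta^2/(1-\eta)\le1/(3C)$.

(i) Here $D_i\ge2D_{i-1}$, so $\sum_iD_i\le2D_n$, and the lower bound follows from Corollary 3.1.

For the upper bound, spread $\eta$ uniformly over $\mathcal X$. Put $\theta(z)=6b$ for active prefixes of length $n$, and $\theta(z)=0$ for shorter ones. By Lemma 4.1,
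$$B\ge q(Y=1)-p(Y=1;s)\ge\tfrac14\cdot\tfrac23\cdot6b=b,\qquad J\le\frac{(6b)^2}{3CD_n}.$$

(ii) Since $D_i=i$, Corollary 3.1 gives $J\ge2b^2/(Cn^2)$ whenever $B\ge b$. Lemma A.1 in the Appendix, with $M=\lceil\log_2(2/b)\rceil\le\frac43\log_2(1/b)$, gives
$$J\ge\frac{b^2}{32\,C(n+1)M}\ge\frac{b^2}{86\,Cn\log_2(1/b)}.$$
Together these prove the lower bound.

For the upper bound, put $N=\lceil n/2\rceil$ and $T=\lceil\Lambda/2\rceil$, so that $N+T-1\le n$. A non-zero path will consist of a block of $1$s. Under $\mu$, given that the path is non-zero, the block starts at a stage uniform on $\{1,\dots,N\}$. It ends at stage $N+V$, where $V\in\{0,\dots,T-1\}$ is independent of the start and $\Pr(V\ge t)=2^{-t}$ for $t<T$. Each path is its own code. For $0\le t<T$ there are $N$ active prefixes of length $N+t$, each with $\mu(z)=\eta2^{-t}/N$.

For these prefixes put $\theta(z)=2^t\theta_0$, where $\theta_0=12b/T$. For shorter prefixes put $\theta(z)=0$. We need $2^{T-1}\theta_0<\frac12$, that is, $12b\,2^T/T<1$. If $T\le2$, the left-hand side is $24b<1$. If $T\ge3$, it is less than $8\sqrt b\le1$, because $2^T<2b^{-1/2}$.

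Consider the function of the observed history that is $0$ if all actions are $0$, and otherwise equals $L_{N+V+1}$, with $V$ read from the actions. It takes values in $[0,1]$. Comparing its expectations under $q$ and $s$ by Lemma 4.1(i) and (ii), and using $\Pr(V=t)\ge2^{-t-1}$, we get
$$B\ge\frac14\cdot\frac23\sum_{t=0}^{T-1}2^{-t-1}\,2^t\theta_0=\frac{T\theta_0}{12}=b.$$
By Lemma 4.1(iii),
$$J\le\frac{T\theta_0^2}{3CN}=\frac{48\,b^2}{CNT}\le\frac{192\,b^2}{Cn\Lambda}.\qquad\square$$

## 6 Conclusion

For discrete variables, exact sequential irrelevance makes it unnecessary to ask how the doctor used the unobserved variables. We have found the price of retaining this freedom when irrelevance is only approximate and the observable weights are bounded. For a Markov hidden state, and fixed $C$ and $b\le1/64$, the information needed to produce bias $b$ is of order $1/n$ with two states, but of order $2^{-n}$ with three. For randomized strategies, therefore, the theorem of Dawid and Constantinou has no approximate version, in terms of our measures, with constants polynomial in the number of stages once three hidden states are allowed.

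These are worst-case results, and our examples rely on a doctor whose actions reveal the hidden state. We have not determined what happens when that dependence is also quantitatively restricted. Nor have we found the exact worst-case bias for general non-vanishing $\varepsilon_i$, or the best absolute constants in Theorem 5.1.

## Appendix: Two hidden states

**Lemma A.1.** *In an admissible problem with every $m_i=2$, for each integer $M\ge1$,*
$$B\le2^{-M}+\sqrt{8\,C(n+1)MJ}.$$

*Proof.* Let $P$ be the distribution of $H_{n+1}$ under $s$, and $Q$ its distribution under $q$. By (3) and the inequality $\omega_h\le\rho(h)\pi_h$, $Q$ is absolutely continuous with respect to $P$. So $Z_i=q(H_i)/p(H_i;s)$ is a $P$-martingale, with $Z_1=1$. Put $R=C(n+1)$, and set $\rho(h)=1$ when $p(h;o)=0$.

*Two preliminary bounds.* By (4), $\rho(H_i)+n-i$ $(0\le i\le n)$ is a non-negative supermartingale under $o$, starting at $n+1$. The maximal inequality and Condition 2.4 give, for $x>0$,
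$$Q\Big\{\max_{i\le n}\rho(H_i)>x\Big\}\le R/x.\tag{10}$$

For a value $h$ of $H_i$ with $p(h;s)>0$, let $j(h)$ be the mutual information under $s$ of $L_{i+1}$ and $U_i$ given $H_i=h$. By Condition 2.3, $\mathbb E_P\,j(H_i)=J_i$. If $q(h)>0$, convexity of KL gives, for the conditional distributions of $L_{i+1}$,
$$\begin{aligned}\kappa(h)&:=\mathrm{KL}\{p(\cdot\mid h;o)\,\|\,p(\cdot\mid h;s)\}\\&\le\sum_u\omega_h(u)\,\mathrm{KL}\{K_i(\cdot\mid u,h)\,\|\,p(\cdot\mid h;s)\}\le\rho(h)\,j(h).\end{aligned}\tag{11}$$

*Stopping.* Let $\zeta$ be the first $i\in\{1,\dots,n\}$ with $Z_i>2$. For $r\ge1$, let $\tau_r$ be the first $i\in\{1,\dots,n\}$ with $\rho(H_i)>2^rR$. Each is $n+1$ if there is no such $i$. Put $\xi_0=1$ and $\xi_r=\min(\tau_r,\zeta)$.

Let $Q_r$ have density $Z_{\xi_r}$ with respect to $P$. It generates $L_{i+1}$ as $Q$ does while $i<\xi_r$, and as $P$ does afterwards. In particular $Q_0=P$. Put
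$$J^{(r)}=\mathbb E_P\sum_{\xi_{r-1}\le i<\xi_r}j(H_i),$$
so that $\sum_rJ^{(r)}\le J$. For $i<\xi_r$ we have $Z_i\le2$ and $\rho(H_i)\le2^rR$. The chain rule and (11) therefore give
$$\mathrm{KL}(Q_r\,\|\,Q_{r-1})=\mathbb E_Q\sum_{\xi_{r-1}\le i<\xi_r}\kappa(H_i)\le2^{r+1}R\,J^{(r)}.$$

The densities of $Q_r$ and $Q_{r-1}$ agree outside the event $E_r=\{\xi_{r-1}<\zeta\}$. This event is determined at time $\xi_{r-1}$, so both distributions give it probability $Q(E_r)$. For $r\ge2$ it implies $\tau_{r-1}\le n$, and so $Q(E_r)\le2^{1-r}$ by (10). The same bound is trivial for $r=1$. Applying Pinsker's inequality to the two distributions conditioned on $E_r$,
$$\mathrm{TV}(Q_r,Q_{r-1})\le\big\{\tfrac12\,Q(E_r)\,\mathrm{KL}(Q_r\,\|\,Q_{r-1})\big\}^{1/2}\le\sqrt{2RJ^{(r)}}.$$
Summing over $r\le M$ and using Cauchy–Schwarz,
$$\mathrm{TV}(Q_M,P)\le\sqrt{2RMJ}.\tag{12}$$

*Removing the stopping.* We have
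$$B=\mathbb E_Q(1-1/Z_{n+1})_+,\qquad\mathrm{TV}(Q_M,P)=\mathbb E_Q(1-1/Z_{\xi_M})_+.$$
If $\tau_M=n+1$, then either $\xi_M=n+1$ or $Z_{\xi_M}>2$. In both cases $(1-1/Z_{n+1})_+\le2(1-1/Z_{\xi_M})_+$. Hence
$$B\le Q(\tau_M\le n)+2\,\mathrm{TV}(Q_M,P),$$
and the result follows from (10) and (12). $\square$

## References

Assaad S, Zeng S, Pfister H, Li F, Carin L (2021) Hölder bounds for sensitivity analysis in causal reasoning. arXiv:2107.04661

Chernozhukov V, Cinelli C, Newey WK, Sharma A, Syrgkanis V (2021) Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398

Cramér H (1946) Mathematical Methods of Statistics. Princeton University Press

Dawid AP, Constantinou P (2014) A formal treatment of sequential ignorability. Statistics in Biosciences 6:166–188. arXiv:1307.1077

Dawid AP, Didelez V (2010) Identifying the consequences of dynamic treatment strategies: a decision-theoretic overview. Statistics Surveys 4:184–231

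Hellman ME, Cover TM (1970) Learning with finite memory. Annals of Mathematical Statistics 41:765–782

Issa I, Wagner AB, Kamath S (2020) An operational approach to information leakage. IEEE Transactions on Information Theory 66:1625–1657

Kausik C, Lu Y, Tan K, Makar M, Wang Y, Tewari A (2022) Offline policy evaluation and optimization under confounding. arXiv:2211.16583

Kenig B, Suciu D (2022) Integrity constraints revisited: from exact to approximate implication. Logical Methods in Computer Science 18(1)

Koplowitz J (1975) Necessary and sufficient memory size for $m$-hypothesis testing. IEEE Transactions on Information Theory 21:44–46

Misra D, Henaff M, Krishnamurthy A, Langford J (2020) Kinematic state abstraction and provably efficient rich-observation reinforcement learning. In: Proceedings of the 37th International Conference on Machine Learning

Namkoong H, Keramati R, Yadlowsky S, Brunskill E (2020) Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623

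Robins JM (1986) A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling 7:1393–1512

Tan Z (2023) Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725
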